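# Tight Regret Bounds for Ensemble Sampling in General Nonlinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling fits $m$ models to randomly perturbed rewards and, in each round, follows one model drawn uniformly. Its published frequentist guarantees concern reward models that are linear or can be linearized, where $m$ need only grow logarithmically with the horizon $T$. We determine what the algorithm achieves for arbitrary reward classes. With $K$ arms, $m\gtrsim K\log^2T$ models, and classes of polylogarithmic eluder dimension and metric entropy, the worst-case regret of the best tuning is
$$\widetilde\Theta\big(K+\sqrt T+(K/m)^{1/5}T^{3/5}\big).$$
For $K\le\sqrt T$, about $K\sqrt T$ models are therefore necessary and sufficient for square-root regret. The upper bound needs no linearization, convexity or anti-concentration assumption. We prove two further limits, both valid for every ensemble size. Gaussian perturbations cannot achieve a regret exponent below $2/3$. When the arm set is random, no perturbation law chosen without knowledge of the class can do so either. Finally, for a fixed arm set, two models suffice if their perturbations are allowed to move.

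## 1 Introduction

In a bandit problem, an agent repeatedly pulls an arm and observes a noisy reward. A model of the mean reward lets observations at one arm inform predictions at others. For an arbitrary model class, optimistic algorithms achieve square-root regret whenever the eluder dimension and metric entropy are small (Russo and Van Roy, 2013). These algorithms must optimize over a confidence set.

Ensemble sampling (Lu and Van Roy, 2017) needs only regression. Each model receives its own perturbed copy of every reward and keeps that copy permanently. The agent acts greedily with respect to a randomly chosen model. Nothing in this description depends on linearity, which is the main attraction of the method.

The theory does depend on linearity. In $d$-dimensional linear bandits, $O(d\log T)$ models give regret $\widetilde O(d^{3/2}\sqrt T)$ (Janz, Akhavan and Szepesvári, 2026). Sun, Wang and Xu (2025) proposed a framework for general nonlinear rewards. They analyzed it for generalized linear models and very wide networks, in both cases by comparison with a linear model. This leaves open whether the framework works when no such comparison is available, and how many models it then needs.

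In this work, we answer both questions. Our contributions are as follows.

- **An upper bound for every class.** With a suitable perturbation law, the expected regret is $K+\widetilde O\big(D\beta\sqrt T+(D^2\beta^2K/m)^{1/5}T^{3/5}\big)$. Here $D$ is the generalized eluder dimension and $\beta$ is the metric entropy (Theorem 1).
- **A matching lower bound.** No choice of warm-up length, ridge parameter or symmetric perturbation laws improves the dependence on $T$, $K$ and $m$ (Theorem 2). The logarithmic ensembles of the linear theory do not suffice for general classes.
- **A sharp moment threshold.** Perturbations with a bounded normalized $p$-th moment, $p>2$, incur regret $\Omega(T^{(2p-2)/(3p-2)})$ for every $m$ (Theorem 4). Our upper bound uses tails of index exactly two.
- **Two extensions.** With random arm sets, the algorithm can incur regret $\widetilde\Omega(T^{2/3})$ even on a convex class, whatever the perturbation law (Theorem 5). With a fixed arm set, a two-model variant attains $O(\sqrt{D\beta T}+KD)$ (Theorem 6).

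## 2 Related Work

**Ensemble Sampling.** Qin et al. (2022) bounded the Bayesian regret in linear bandits. Frequentist bounds were proved by Janz, Litvak and Szepesvári (2024), Lee and Oh (2024), and Janz, Akhavan and Szepesvári (2026). The last paper also shows that $m\le d/2$ can cause linear regret, and raises the nonlinear case as an open direction. Hwang and Oh (2026) reduce the size to $O(d\log d+d\log\log T)$ by refreshing the ensemble. Sun, Wang and Xu (2025) give the closest results, using $O(K\log T)$ models for wide networks. We study their framework without their structural assumptions.

**Perturbed Rewards.** Perturbed-history exploration (PHE) redraws all perturbations in every round (Kveton et al., 2020). Ishfaq et al. (2021) treat general classes. They take a maximum over several freshly perturbed fits, and they assume an anti-concentration property that makes each fit optimistic with constant probability. Ensemble sampling follows a single fit, so it cannot amplify a small probability of optimism by taking a maximum. Perturbations of tail index two also appear in adversarial multi-armed bandits (Honda, Ito and Tsuchiya, 2023).

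**General Function Classes.** We use the generalized eluder dimension of Agarwal, Jin and Zhang (2023). Our stable windows come from rare-switching analyses such as that of Zhao, He and Gu (2024). Trading predicted reward against training loss is the idea of reward-biased estimation (Kumar and Becker, 1982; Zhang, 2022; Liu et al., 2023). Our hard classes contain wrong models that their own greedy actions never refute, like the decoys of Slivkins, Xu and Zuo (2025).

## 3 Problem Setting

The arm set $\mathcal X$ is fixed and has $K\le T$ elements. The agent is given a compact class $\mathcal F\subseteq[-\frac12,\frac12]^{\mathcal X}$ containing the mean reward $h$. In round $t$ it pulls $X_t$ and observes $Y_t=h(X_t)+\eta_t$. The noise $\eta_t$ is 1-sub-Gaussian given the past and $X_t$. Let $X^*$ maximize $h$ and put $h^*=h(X^*)$. The regret is
$$R(T)=\sum_{t=1}^T\big(h^*-h(X_t)\big).$$

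Two known numbers describe the class. First, $N$ bounds the size of a $T^{-2}$-cover of $\mathcal F$ in the supremum norm, with centers in $\mathcal F$. Second, $D\in[1,T]$ satisfies, for all $x_1,\dots,x_T\in\mathcal X$,
$$\sum_{t=1}^T\ \sup_{f,f'\in\mathcal F}\frac{(f(x_t)-f'(x_t))^2}{1+\sum_{s<t}(f(x_s)-f'(x_s))^2}\le D.$$
The smallest such $D$ is the generalized eluder dimension. Up to logarithmic factors, it is at most the usual eluder dimension (Zhao, He and Gu, 2024). An arm contributes at most $1/i$ at its $i$-th appearance, so $D=K(1+\log T)$ always satisfies the inequality.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_x$ for the indicator vector of arm $x$. For ensemble size $m$, set
$$L=\lceil20\log(mT)\rceil,\qquad\beta=L+\log N.$$
The letters $c,C$ denote positive constants, universal unless stated otherwise. Tildes hide powers of $L$.

## 4 Ensemble Sampling for General Nonlinear Bandits

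### 4.1 Algorithm Framework

Algorithm 1 is the framework of Sun, Wang and Xu with squared loss. The ridge penalty and the initial perturbation have one coordinate per arm. A *tuning* consists of an integer $1\le n_0\le T/K$, a number $\lambda\ge0$, and symmetric laws $\mathcal P_R,\mathcal P_I$ on $\mathbb R$.

> **Algorithm 1: Ensemble sampling**
>
> 1. Draw $Z^j_{0,x}\sim\mathcal P_I$ independently for all $j\in[m]$ and $x\in\mathcal X$.
> 2. In the first $\tau=Kn_0$ rounds, pull each arm $n_0$ times in a fixed order.
> 3. In each round $t>\tau$, draw $J_t$ uniformly from $[m]$ and pull $X_t\in\arg\max_xf^{J_t}_{t-1}(x)$.
> 4. After every round $t$, draw $Z_t^j\sim\mathcal P_R$ independently for $j\in[m]$, and let
> $$f_t^j\in\arg\min_{f\in\mathcal F}\ \sum_{s\le t}\big(f(X_s)-Y_s-Z_s^j\big)^2+\lambda\sum_xf(x)^2-2\sum_xZ^j_{0,x}f(x).$$

Ties are broken by any fixed measurable rule. Only the selected model has to be computed, so each round needs one regression call.

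### 4.2 Ensemble Sampling with Pareto Perturbations (Pareto-ES)

Pareto-ES is the following tuning. Set $\lambda=0$ and
$$\Gamma=\Big(\frac{D^2\beta^2KT^3}{m}\Big)^{1/5},\qquad n_0=\lceil\Gamma/K\rceil,\qquad w=\min\{\sqrt T,\ \beta T/\Gamma\}.$$

- The reward perturbation is a random sign times $\min\{\sigma U^{-1/2},T\}$, where $U$ is uniform on $(0,1)$ and $\sigma^2=1/(DL)$.
- The initial perturbation takes each value $\pm2^i$ with $1\le2^i\le w$ with probability $q=20L/m$. Otherwise it is zero.

If $K+\Gamma\ge T$, the bound below is trivial and any tuning may be used.

## 5 Theoretical Analysis

### 5.1 Regret Bound of Pareto-ES

**Theorem 1 (Regret Bound for Pareto-ES).** If $m\ge320KL^2$, then for every class $\mathcal F$ and every $h\in\mathcal F$,
$$\mathbb E R(T)\le K+CL^{9/2}\big(D\beta\sqrt T+\Gamma\big).$$
If $m\ge\max\{T,32L\}$, then $n_0=1$ and zero initial perturbations give the same bound without $\Gamma$. This second bound also holds for PHE, with $L$ and $\beta$ computed for $m=T^3$.

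The proof is in Appendices A and B.

**Remark.** The usual analyses show that a constant fraction of the models is optimistic in every round. Here that fraction may start polynomially small, and we show that it grows. A model with one large positive perturbation on a promising arm pulls another promising arm. That pull gives every other model a chance to receive such a perturbation. The number of these models then doubles repeatedly, until the data contain a well-estimated arm that is nearly optimal.

### 5.2 Lower Bound for Every Tuning

All lower bounds use standard Gaussian reward noise.

**Theorem 2 (Lower Bound).** Let $T$ be sufficiently large, $100\log T\le K\le T$, and $K\le m\le cK\sqrt T$. There is a class with $D,\log N=O(\log^2T)$ on which every tuning of Algorithm 1 satisfies
$$\sup_{h\in\mathcal F}\mathbb E R(T)\ge c\,(K/m)^{1/5}T^{3/5}.$$

The proof is in Appendix C.

**Corollary 3 (Tight Rate).** Let $T$ be sufficiently large, $100\log T\le K\le T$, and $m\ge CK\log^2T$. Taking the supremum over classes with $D,\log N\le\log^3T$ and over $h\in\mathcal F$,
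$$\inf_{\text{tunings}}\ \sup_{\mathcal F,h}\ \mathbb E R(T)=\widetilde\Theta\big(K+\sqrt T+(K/m)^{1/5}T^{3/5}\big).$$

*Proof.* Theorem 1 gives the upper bound. The warm-up can cost $\Omega(K)$, and the standard two-hypothesis argument gives $\Omega(\sqrt T)$ for any policy. Theorem 2 gives the third term when $m\le cK\sqrt T$. For larger $m$, that term is $O(\sqrt T)$. ∎

**Remark.** The exponents balance three costs. The warm-up costs $Kn_0$. Perturbations no larger than $w$ can miss an advantage of $1/w$, which costs $T/w$. Perturbations of size $w$ also land on bad arms and mislead the models that hold them, which costs $w\sqrt{T/(mn_0)}$. With $m=\widetilde\Theta(K)$, which suffices for wide networks, the rate is $T^{3/5}$.

### 5.3 Lower Bound for Light Tails

**Theorem 4 (Moment Threshold).** Fix $p>2$ and $\kappa\ge1$, and let constants depend on them. For sufficiently large $T$ and every integer $1\le H\le T/8$, there are a class with $K=O(\log T)$ and $D,\log N=O(\log^2T)$, and a function $h\in\mathcal F$, with the following property. For every $m$ and every tuning whose two laws satisfy $\|Z\|_p\le\kappa\|Z\|_2<\infty$,
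$$\mathbb E R(T)\ge\begin{cases}H&\text{if }n_0>H,\\ c\,T^{1-1/p}H^{1/p-1/2}&\text{if }n_0\le H.\end{cases}$$
In particular, $H=\lceil T^{(2p-2)/(3p-2)}\rceil$ gives $\mathbb E R(T)\ge cT^{(2p-2)/(3p-2)}$.

**Remark.** Gaussian laws satisfy the condition for every $p$. They therefore incur regret $T^{2/3-\epsilon}$ for every $\epsilon>0$, and $T^{1-\epsilon}$ if the warm-up is polylogarithmic. The coupling in Appendix A.3 extends these conclusions to PHE.

## 6 Extensions

### 6.1 Random Arm Sets

Let $\mathcal X=\{x_0\}\cup[T^5]$. Round $t$ offers the two arms $x_0$ and $i_t$, where the contexts $i_t$ are independent and uniform on $[T^5]$. The warm-up alternates between the two options for $2n_0\le T$ rounds. Afterwards, the selected model chooses greedily between them.

**Theorem 5 (Lower Bound with Contexts).** Let $T$ be sufficiently large. Fix any $m$, $\lambda\ge0$ and $n_0\ge2\log T$. Let the initial and reward perturbations have any joint law, independent of the contexts, the noise and the indices $J_t$. There are a convex class with $D,\log N=O(\log^3T)$ and a function $h\in\mathcal F$ such that
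$$\mathbb E R(T)\ge c\,T^{2/3}(\log T)^{-1/3}.$$

The perturbations here need not be symmetric or independent of each other. The class is a linear model restricted to a truncated cone.

### 6.2 Two Models with Moving Perturbations

We return to a fixed arm set and let the data decide where the perturbation goes. Write $\mathcal L_t(f)=\sum_{s\le t}(f(X_s)-Y_s)^2$. Let $x'_1,x'_2,\dots$ cycle through the arms, and choose $X_0$ arbitrarily.

> **Algorithm 2.** In round $t$, minimize $\mathcal L_{t-1}(f)-2zf(x)$ over $\mathcal F$, once for $x=X_{t-1}$ and once for $x=x'_t$. Let $f_t$ be the solution with the smaller objective value. Pull $X_t\in\arg\max_xf_t(x)$.

**Theorem 6 (Regret Bound with Two Models).** Compute $\beta$ with $m=2$ and set $z=K+\sqrt{\beta T/D}$. For every $\mathcal F$ and $h\in\mathcal F$, Algorithm 2 satisfies
$$\mathbb E R(T)\le C\big(\sqrt{D\beta T}+KD\big).$$

Algorithm 2 performs alternating maximization of a reward-biased objective. It shows that regression and greedy play are not themselves responsible for Theorem 2. Theorems 5 and 6 are proved in Appendix D.

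## 7 Conclusion

Ensemble sampling achieves square-root regret on every class of small eluder dimension and entropy over a fixed arm set, apart from an additive $K$. In the worst case, this requires heavy tails and an ensemble that grows polynomially with the horizon.

Our bounds concern expected regret and exact regression. They are tight in $T$, $K$ and $m$, but we do not claim tightness in $D$ and $\beta$. For generalized linear models, the leading term of Theorem 1 is $d^2\sqrt T$, which is weaker than the specialized $d^{3/2}\sqrt T$. The lower bounds do not cover regularizers designed for a particular class, or rules that combine several models.

## A Proof of Regret Bound of Pareto-ES

### A.1 Preliminary Analysis

We may assume $T\ge20$. For the first claim we may also assume $K+\Gamma<T$. For the second, put $w=\sqrt T$ and $q=0$. In both cases $L\ge32$, $m\ge32L$ and $1\le w\le\sqrt T$.

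For $g\in\mathcal F-h$, define
$$r_t(g)^2=1+\sum_{s\le t}g(X_s)^2,\qquad\ell_t(x)=\sup_g\frac{g(x)^2}{r_{t-1}(g)^2},\qquad\ell_t=\ell_t(X_t).$$
Then $\ell_t(x)$ is nonincreasing in $t$, and
$$|g(x)|\le\sqrt{\ell_t(x)}\,r_{t-1}(g),\qquad r_t(g)^2\le(1+\ell_t)\,r_{t-1}(g)^2,\qquad\sum_t\ell_t\le D.\tag{1}$$
Expanding the loss shows that $f_t^j-h$ maximizes
$$2\sum_{s\le t}(\eta_s+Z_s^j)g(X_s)+2\langle Z_0^j,g\rangle-r_t(g)^2.\tag{2}$$

For $Z\sim\mathcal P_R$, we have $\mathbb EZ^2=\sigma^2(1+\log(T^2/\sigma^2))\le1/D$. Put
$$Q^j(a,b)=\sum_{a<s\le b}(Z_s^j)^2\ell_s.$$
Since $\ell_s$ is determined before $Z_s^j$ is drawn, the conditional means of the terms of $Q^j(0,T)$ sum to at most 1 on every sample path.

The law $\mathcal P_I$ has at most $L$ nonzero atoms. Hence $Z_0^j$ has at most $KLq\le1/16$ nonzero coordinates in expectation.

### A.2 Technical Lemmas

**Lemma A.1 (Concentration).** There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which, for all $g\in\mathcal F-h$, $j\in[m]$ and $0\le a\le b\le T$,
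$$\Big|\sum_{s\le b}\eta_sg(X_s)\Big|\le4\sqrt\beta\,r_b(g),\qquad\Big|\sum_{a<s\le b}Z_s^jg(X_s)\Big|\le4\sqrt{\beta(1+Q^j(a,b))}\,r_b(g).$$
The first inequality holds for any policy.

**Lemma A.2 (Fitting Error).** For all $j$ and $t\ge\tau$,
$$\mathbb E\,r_t(f_t^j-h)^2\le C\big(\beta+qw^2D/n_0\big).$$

A *window* is a set of rounds $\{a+1,\dots,a+Ln\}$ with $a\ge\tau$ and $a+Ln\le T$. It is *stable* if the sum of $\ell_s$ over the window is at most $1/L$.

**Lemma A.3 (A Well-Estimated Good Arm).** Fix a window and a power of two $z\in[1,w]$ with
$$n\ge128e^{10}DL^3z^2.\tag{3}$$
Outside an event of probability at most $4Le^{-L}$, the following holds. If $\mathcal E$ occurs and the window is stable, then some arm $\bar x$ satisfies
$$h(\bar x)\ge h^*-1600L^2\beta/z,\qquad\ell_t(\bar x)\le1/n\quad\text{for all }t>a+Ln.$$

### A.3 Regret Analysis

*Proof of Theorem 1.* For $t>\tau$, put $u=t-1-\tau$. Let $C_1$ be a large constant. The rounds with $u<C_1D^2L^5$ cost at most
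$$\min\{T,\ C_1D^2L^5+1\}\le CDL^{5/2}\sqrt T.$$

For each later round, set $n_t=\lfloor u/(2DL^2)\rfloor$. Let $z_t$ be the largest power of two in $[1,w]$ satisfying (3) with $n=n_t$. Then
$$\frac1{n_t}\le\frac{4DL^2}u,\qquad\frac1{z_t}\le\frac2w+\frac{CDL^{5/2}}{\sqrt u}.$$
More than $DL$ disjoint windows of length $Ln_t$ fit between the warm-up and round $t$. By (1), one of them is stable. A union bound over the windows shows that the arm $\bar x$ of Lemma A.3 exists with probability at least $1-2T^{-2}$.

Write $g_t=f_{t-1}^{J_t}-h$ and $\bar r_t=r_{t-1}(g_t)$. Since $X_t$ is greedy, on this event
$$h^*-h(X_t)\le h^*-h(\bar x)+g_t(X_t)-g_t(\bar x)\le\frac{1600L^2\beta}{z_t}+\big(\ell_t^{1/2}+n_t^{-1/2}\big)\bar r_t.$$
The index $J_t$ is independent of the past, so Lemma A.2 bounds $\mathbb E\bar r_t^2$. Also $\sum_t(\ell_t+1/n_t)\le CDL^3$. Summing over $t$ and applying Cauchy–Schwarz gives
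$$\mathbb ER(T)\le Kn_0+CL^{9/2}D\beta\sqrt T+CL^2\frac{\beta T}w+CL^{3/2}Dw\sqrt{\frac{qT}{n_0}}.$$

For the first claim, substitute $q=20L/m$ and use
$$Kn_0\le K+\Gamma,\qquad\frac{\beta T}w\le\beta\sqrt T+\Gamma,\qquad Dw\sqrt{\frac T{mn_0}}\le\frac{D\beta T}\Gamma\sqrt{\frac{TK}{m\Gamma}}=\Gamma.$$
For the second, substitute $n_0=1$, $q=0$ and $w=\sqrt T$.

Finally, take $m=T^3$. The indices $J_t$ are distinct with probability at least $1-1/(2T)$. Conditioned on distinct indices, the perturbations of each selected model have influenced no earlier pull, so the run has the law of PHE. The two expected regrets therefore differ by at most $1/2$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

We use the scalar case of Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $\varepsilon_s$ be conditionally 1-sub-Gaussian, let $v_s$ be predictable, and put $V_b=1+\sum_{s\le b}v_s^2$. With probability at least $1-\delta$,
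$$\Big(\sum_{s\le b}\varepsilon_sv_s\Big)^2\le V_b\log(V_b/\delta^2)\quad\text{for all }b.$$

Take $\delta=e^{-L}/N$, and let $g+h$ range over the cover. Apply the inequality first with $\varepsilon_s=\eta_s$ and $v_s=g(X_s)$. Then, for each $j$ and $a$, apply it with $\varepsilon_s=\operatorname{sign}Z_s^j$ and $v_s=|Z_s^j|g(X_s)\mathbf 1\{s>a\}$, revealing each magnitude before its sign. In all cases $V_b\le1+T^3$, so the logarithm is at most $3\beta$. We also require $|\eta_s|\le T$ for all $s$. The total failure probability is at most $(mT+1)e^{-L}+2Te^{-T^2/2}\le T^{-2}$.

Passing from the cover to an arbitrary $g$ changes both the sum and $\sqrt{V_b}$ by at most 1. The absolute value of each sum is therefore at most $1+\sqrt{3\beta}(\sqrt{V_b}+1)\le4\sqrt{\beta V_b}$. For the noise, $V_b=r_b(g)^2$. For the perturbations, (1) gives $V_b\le(1+Q^j(a,b))\,r_b(g)^2$. ∎

### B.2 Proof of Lemma A.2

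Let $P=\sum_x|Z^j_{0,x}|\sqrt{\ell_{\tau+1}(x)}$, so that $|\langle Z_0^j,g\rangle|\le P\,r_t(g)$ for $t\ge\tau$. Put $r=r_t(f_t^j-h)$. Comparing the maximizer of (2) with $g=0$ gives, on $\mathcal E$,
$$r^2-1\le2r\Big(8\sqrt{\beta(1+Q^j(0,T))}+P\Big).$$
Outside $\mathcal E$ we have $r^2\le1+T$. Since $\mathbb EQ^j(0,T)\le1$, it follows that $\mathbb Er^2\le C(\beta+\mathbb EP^2)$.

The numbers $\ell_{\tau+1}(x)$ are deterministic. Each warm-up pull $s$ of $x$ has $\ell_s\ge\ell_{\tau+1}(x)$, so $\sum_x\ell_{\tau+1}(x)\le D/n_0$. Let $\nu$ count the nonzero coordinates of $Z_0^j$. By Cauchy–Schwarz and independence of the coordinates,
$$\mathbb EP^2\le\sum_x\mathbb E\big[\nu\,(Z^j_{0,x})^2\big]\ell_{\tau+1}(x)\le\frac{17}{16}\cdot\frac83qw^2\cdot\frac D{n_0}.\qquad∎$$

### B.3 Transmission of Optimism

Fix the window and the scale $z$ of Lemma A.3, and put $B=784L\beta$. For $0\le k\le L$, define
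$$z_k=ze^{(5k-2)/L},\qquad I_k=\big[ze^{5k/L},\,ze^{(5k+1)/L}\big],$$
$$U_k(x)=\max_{f\in\mathcal F}\Big\{f(x)-\frac{r_a(f-h)^2}{2z_k}\Big\},\qquad\mathcal S_k=\Big\{x:U_k(x)\ge h^*-\frac{(k+1)B}z\Big\}.$$
The sets $\mathcal S_k$ are determined at the end of round $a$. Taking $f=h$ shows that $X^*\in\mathcal S_0$.

Model $j$ is a *carrier of level $k$* in round $t$ if there are $x\in\mathcal S_k$ and $\zeta\in I_k$ for which one of the following holds:

- $Z_0^j=0$, and some $s<t$ has $X_s=x$, $Z_s^j=\zeta$, $Q^j(0,s-1)\le8$ and $Q^j(s,t-1)\le8$;
- $Z_0^j=\zeta e_x$ and $Q^j(0,t-1)\le8$.

**Lemma B.1.** Suppose $\mathcal E$ occurs and $t$ lies in a stable window. If $J_t$ is a carrier of level $k<L$, then $X_t\in\mathcal S_{k+1}$.

*Proof.* Consider (2) for model $J_t$ at time $t-1$, and set aside the term $2\zeta g(x)$. By Lemma A.1, the remaining linear terms have absolute value at most
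$$2(4+12+12)\sqrt\beta\,r_{t-1}(g)\le r_{t-1}(g)^2/L+B.$$
Stability and (1) give $r_a(g)^2\le r_{t-1}(g)^2\le e^{1/L}r_a(g)^2$. After adding the constant $2\zeta h(x)$, the objective $\Phi$ therefore satisfies
$$2\zeta f(x)-e^{2/L}r_a(f-h)^2-B\le\Phi(f)\le2\zeta f(x)-e^{-2/L}r_a(f-h)^2+B.$$

Since $\zeta\in I_k$, we have $\zeta e^{-2/L}\ge z_k$ and $\zeta e^{2/L}\le z_{k+1}$. The maximizer $\hat f$ satisfies $\hat f(x)\le\hat f(X_t)$. Hence
$$U_k(x)-\frac B{2\zeta}\le\frac{\Phi(\hat f)}{2\zeta}\le U_{k+1}(X_t)+\frac B{2\zeta}.$$
The claim follows from $\zeta\ge z$. ∎

### B.4 Proof of Lemma A.3

The models share adaptively collected data, so we count carriers with a martingale inequality.

**Lemma B.2.** Let $V_i\in[0,1]$ be a finite adapted sequence with conditional means $\mu_i$. Each of the following fails with probability at most $e^{-L}$:
$$\sum_iV_i\le2\sum_i\mu_i+L,\qquad\sum_iV_i\ge\frac12\sum_i\mu_i-L.$$

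*Proof.* On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Thus $\exp\sum_i(V_i-2\mu_i)$ and $\exp\sum_i(\mu_i/2-V_i)$ have mean at most 1. Apply Markov's inequality. ∎

**Step 1: Recruits.** Put $\rho=e^{-10}/(DL^2z^2)$. Condition (3) says that $\rho n\ge128L$. It also implies $I_k\subset[\sigma,T)$ for $k<L$. For such $k$ and $Z\sim\mathcal P_R$,
$$\mathbb P(Z\in I_k)=\frac{\sigma^2}{2z^2}e^{-10k/L}(1-e^{-2/L})\ge\rho.$$

Split the window into blocks $1,\dots,L$ of length $n$. For $k\ge1$, let $\mathcal T_k$ be the rounds $s$ of block $k$ with $X_s\in\mathcal S_k$. Let $\mathcal T_0$ contain only the first warm-up pull of $X^*$.

Model $j$ is *eligible* in round $s$ if $Z_0^j=0$ and $Q^j(0,s-1)\le8$. It is *recruited at level $k<L$* in the first round $s\in\mathcal T_k$ in which it is eligible and $Z_s^j\in I_k$.

We make one exception. If $\rho m<128L$, the recruits of level 0 are instead the models with $Z_0^j=ze_{X^*}$, with recruitment time $s=0$. In this case $m<n\le T$, so the exception never arises in the second claim of Theorem 1.

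A recruit is *active* in round $t>s$ if $Q^j(s,t-1)\le8$. An active recruit is a carrier of its level. Let $M_k$ count the recruits of level $k$, and let $M'_k$ count those with $Q^j(s,T)\le8$.

**Step 2: Counting.** We apply Lemma B.2 at most $4L$ times, revealing the variables chronologically and, within a round, in order of $j$. Assume that all the resulting inequalities hold, that $\mathcal E$ occurs, and that the window is stable. Write $V_{j,s}=\min\{1,(Z_s^j)^2\ell_s/8\}$. For each $j$, the conditional means of these variables sum to at most $1/8$.

(i) Consider all the variables $\mathbf 1\{Z_0^j\ne0\}$ and $V_{j,s}$. Their conditional means sum to at most $3m/16$. A model that is ever ineligible contributes at least 1 to their sum. So at most $3m/8+L\le m/2$ models are ever ineligible.

(ii) Consider the indicators of recruitment at level $k$. If $M_k<m/4$, then in every round of $\mathcal T_k$ at least $m/4$ models are eligible and not yet recruited. Each is recruited with conditional probability at least $\rho$. Apart from the exceptional level 0, it follows that
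$$M_k\ge\min\{m/4,\ \rho m|\mathcal T_k|/8-L\}.$$

(iii) Multiply $V_{j,s}$ by the indicator that $j$ was recruited at level $k$ before round $s$. The conditional means now sum to at most $M_k/8$. Hence $M_k-M'_k\le M_k/4+L$. Together with (ii), this gives
$$M'_k\ge\min\{m/8,\ 3\rho m|\mathcal T_k|/32-2L\}.\tag{4}$$

(iv) In each round of block $k+1$, the index $J_t$ is an active recruit of level $k$ with conditional probability at least $M'_k/m$. By Lemma B.1, every such round belongs to $\mathcal T_{k+1}$. Hence
$$|\mathcal T_{k+1}|\ge nM'_k/(2m)-L.\tag{5}$$

**Step 3: Doubling.** Put $\bar M=4L\max\{1,m/n\}$, which is at most $m/8$. We first check that $M'_0\ge\bar M$.

- If $\rho m\ge128L$, then (4) gives $M'_0\ge\min\{m/8,\rho m/32\}\ge\bar M$.
- Otherwise $\bar M=4L$. Each model is recruited with probability at least $15q/16$, so Lemma B.2 gives $M_0\ge8L$. By (iii), $M'_0\ge5L$.

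Whenever $M'_k\ge\bar M$, inequality (5) gives $|\mathcal T_{k+1}|\ge nM'_k/(4m)$. If $k+1<L$, then (4) and $\rho n\ge128$ give
$$M'_{k+1}\ge\min\{m/8,\ 3M'_k-2L\}\ge\min\{m/8,\ 2M'_k\}.$$
Since $2^{L-1}\ge m$, we obtain $M'_{L-1}\ge m/8$ and $|\mathcal T_L|\ge n/32$.

**Step 4: The good arm.** By stability, some $s\in\mathcal T_L$ has $\ell_s\le32/(nL)\le1/n$. Set $\bar x=X_s$. Monotonicity gives $\ell_t(\bar x)\le1/n$ for all $t\ge s$.

For every $g$, we have $g(\bar x)\le\sqrt{2/n}\,r_a(g)$. Therefore
$$U_L(\bar x)\le h(\bar x)+\max_r\Big\{\sqrt{2/n}\,r-\frac{r^2}{2z_L}\Big\}=h(\bar x)+\frac{z_L}n\le h(\bar x)+\frac1z,$$
where the last step uses (3). Since $\bar x\in\mathcal S_L$, it follows that $h^*-h(\bar x)\le((L+1)B+1)/z\le1600L^2\beta/z$. ∎

## C Proof of the Lower Bounds

### C.1 Preliminary Analysis

Draw in advance the noise $\eta_{x,i}$ and the perturbations $Z^j_{x,i}$ for the $i$-th pull of each arm $x$. Put
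$$S_x^j(n)=Z^j_{0,x}+\sum_{i\le n}(\eta_{x,i}+Z^j_{x,i}).$$
These walks have a common law, which we denote by $S$, with independent symmetric increments. Walks of different arms are independent.

Suppose $x$ has been pulled $n$ times and $|h(x)+u|\le|h(x)|$. Changing $f(x)$ from $h(x)$ to $h(x)+u$ does not increase the ridge penalty. It therefore lowers the loss of model $j$ by at least
$$2uS_x^j(n)-nu^2.\tag{6}$$

Both classes below have an arm $x_0$ at which every function vanishes. After the warm-up, no model pulls an arm to which it assigns a negative value.

We use Lévy's inequalities. For independent symmetric variables $V_i$ with sum $V$, both $\mathbb P(\max_i|V_1+\dots+V_i|>y)$ and $\mathbb P(\max_i|V_i|>y)$ are at most $4\,\mathbb P(V>y)$.

### C.2 Proof of Theorem 2

**The class.** Set
$$H=\frac{(K/m)^{1/5}T^{3/5}}{30},\quad\Delta=\frac HT,\quad n_1=\Big\lfloor\frac{TK}{256m}\Big\rfloor,\quad\epsilon=\frac H{n_1},\quad\omega=\frac1{40\Delta},\quad v=\frac\omega H.$$
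For small $c$ and large $T$, the hypotheses give $n_1\ge TK/(512m)$, $\Delta<\epsilon\le\frac14$, $v\le\frac14$ and $H\Delta^2\le T^{-1/5}$. Since $30^5>1600\cdot12\cdot512$, we also have
$$\omega^2/H>12\epsilon H.\tag{7}$$

The arms are $x_0,x_1,x_2,x_3$, a set $\mathcal A$ of size $\lceil30\log T\rceil$, and a set $\mathcal B$ containing the rest. Thus $|\mathcal B|\ge K/2$. The class is the product of three components:

1. $f(x_1)\in\{-\Delta,\Delta\}$.
2. Either $f(x_2)=\Delta$ and $f\equiv-\frac12$ on $\mathcal A$, or $f(x_2)=-\Delta$ and $f$ takes arbitrary values in $[-\frac12,-\frac14]$ on $\mathcal A$.
3. Either $f(x_3)=-\epsilon$ and $f\equiv-\frac12$ on $\mathcal B$, or $f(x_3)=\epsilon$ and $f\equiv-\frac12+v$ on $\mathcal B$.

The regression separates over the components. Arms in $\mathcal A\cup\mathcal B$ are pulled only during the warm-up. All arms of $\mathcal B$ act as one arm in the definitions of $D$ and $N$, so $D,\log N=O(\log^2T)$.

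Let $h_0\in\mathcal F$ be negative at $x_1,x_2,x_3$ and equal to $-\frac12$ on $\mathcal A\cup\mathcal B$. Obtain $h_1$ and $h_2$ from $h_0$ by changing the value at $x_1$ and $x_2$, respectively, to $\Delta$.

Suppose some tuning has expected regret at most $H/256$ under all three functions. The warm-up costs at least $\tau/4$, so $\tau\le H\le T/2$.

**Step 1: The walks are usually small.** Take $h=h_1$. By (6), a model with $S^j_{x_1}(n)<-H$ does not pull $x_1$ while that arm has $n$ pulls.

For each $n$, draw in advance the sequence of model indices to be used after the warm-up while $x_1$ has $n$ pulls. Let $j_n$ be its first entry, which is independent of the walks. Put $M=\lfloor T/4\rfloor$, and let $V$ count the $n\in[n_0,n_0+M)$ with $S^{j_n}_{x_1}(n)<-H$.

At least $V$ rounds are suboptimal. Indeed, if $x_1$ is pulled at least $M$ times after the warm-up, each counted $n$ produces a suboptimal round. Otherwise at least $T/2-M\ge V$ rounds are suboptimal. Each costs at least $\Delta$, so $\mathbb EV\le T/256$.

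At least $T/8$ values of $n$ in this range exceed $n_0+T/16$. Applying Lévy's inequality to each gives
$$\mathbb P\Big(\max_{n_0\le n\le n_0+T/16}|S(n)|>H\Big)\le\frac18.\tag{8}$$

**Step 2: Large perturbations must occur.** Take $h=h_2$. Write $S_x^j(n_0)=\xi_x+W_x^j$, where $\xi_x\sim\mathcal N(0,n_0)$ is the noise. The variables $W_x^j$ are independent copies of a symmetric variable $W$.

We have $\mathbb P(S(n_0)\ge\sqrt{n_0})\ge0.07$, and $m\le T^{3/2}$. So with probability at least $0.9$, every model $j$ has some $x\in\mathcal A$ with $S^j_x(n_0)\ge\sqrt{n_0}$. Also $\mathbb P(\xi_{x_2}>\omega)\le1600n_0\Delta^2\le0.1$.

Suppose that every model has such an arm, that $\xi_{x_2}\le\omega$, and that $W^j_{x_2}\le\omega$ for all $j$. Change the value at $x_2$ to $-\Delta$, and raise the value at the chosen arm of $\mathcal A$ by $1/(4\sqrt{n_0})$. By (6), the loss falls by at least
$$\tfrac7{16}-8\Delta\omega-4n_0\Delta^2>0.$$
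Every model then assigns $-\Delta$ to $x_2$. This component never receives new data, so the regret is at least $H/2$. The event therefore has probability at most $1/128$.

Consequently $\mathbb P(\max_jW^j_{x_2}>\omega)\ge1/2$, and
$$\mathbb P(W>\omega)\ge1/(2m).\tag{9}$$

**Step 3: Large perturbations cause regret.** Take $h=h_0$. By (9), Lévy's inequality and $K/2\le|\mathcal B|\le m$,
$$\mathbb P\Big(\sum_{x\in\mathcal B}W^j_x>\omega\Big)\ge\frac14\Big(1-(1-1/m)^{|\mathcal B|}\Big)\ge\frac K{16m}.$$
Each of the following events has probability at least $1/2$ given the preceding ones.

- $\sum_{x\in\mathcal B}\xi_x\ge0$.
- At least $K/32$ models have $\sum_{x\in\mathcal B}W_x^j>\omega$. Their number is binomial with mean at least $K/16$.
- At least half of these satisfy $|S^j_{x_3}(n)|\le H$ for $n_0\le n\le n_0+n_1$. This follows from (8) and Markov's inequality. Call these models *misled*.
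- Misled models are selected at least $n_1$ times. This count is binomial with mean at least $TK/(128m)\ge2n_1$.

Suppose all four occur, and that $x_3$ has $n\le n_0+n_1$ pulls. For a misled model, the second option of component 3 lowers the loss by at least
$$2v\omega-|\mathcal B|n_0v^2-4\epsilon H-4n\epsilon^2\ \ge\ \omega^2/H-12\epsilon H\ >\ 0,$$
by (6) and (7). The model assigns $\epsilon>\Delta$ to $x_3$ and so pulls it.

Thus $x_3$ is pulled at least $n_1$ times with probability at least $1/16$. This gives $\mathbb ER(T)\ge n_1\epsilon/16=H/16$, a contradiction. ∎

### C.3 Proof of Theorem 4

The Khintchine and Minkowski inequalities give $\|S(n)\|_p\le C\|S(n)\|_2$. Put $\theta=\|S(n_0)\|_2/\sqrt{n_0}\ge1$. Then $\|S(n)\|_2\le\theta\sqrt n$ for $n\ge n_0$. By the Paley–Zygmund inequality and symmetry,
$$\mathbb P\big(S(n_0)\ge\theta\sqrt{n_0}/2\big)\ge\pi_0$$
for some $\pi_0>0$ depending only on $p$ and $\kappa$.

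Use only the arm $x_0$ and component 2 above, with
$$|\mathcal A|=\lceil2\pi_0^{-1}\log T\rceil,\qquad\Delta=c_0H^{-1/2}(H/T)^{1/p},$$
where $c_0<1/8$ is small. Let $h(x_2)=\Delta$. If $n_0>H$, the warm-up costs at least $H$.

Now let $n_0\le H$. Call model $j$ *lucky* if $\max_{n\le2H}S^j_{x_2}(n)>\theta/(64\Delta)$, or if $S_x^j(n_0)<\theta\sqrt{n_0}/2$ for every $x\in\mathcal A$. By Doob's inequality, for small $c_0$ this has probability at most
$$\big(64C\Delta\sqrt{2H}\big)^p+T^{-2}\le H/(2T).$$
With probability at least $1/2$, lucky models are therefore selected at most $H$ times.

Consider any other model while $x_2$ has at most $2H$ pulls. The change used in Step 2 lowers its loss by at least
$$\frac\theta4-\frac1{16}-\frac\theta{16}-8H\Delta^2\ge\frac18-8c_0^2>0,$$
so it does not pull $x_2$. By induction, on the event above $x_2$ is pulled at most $2H$ times in total. Hence $\mathbb ER(T)\ge(T-2H)\Delta/2\ge3T\Delta/8$. ∎

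## D Proof of the Extensions

### D.1 Proof of Theorem 5

**A random class.** Put $n=T^5$ and
$$k=\lceil1024\log^2T\rceil,\quad\gamma=(4\log T)^{-1/2},\quad\Lambda=\gamma\sqrt k\ge16\sqrt{\log T},\quad\Delta=c_0(T\log T)^{-1/3},$$
where $c_0$ is small. For $i\in[n]$, draw independent uniform signs $\chi_i$ and vectors $\phi_i\sim\mathcal N(0,I_k)$. Let $h(i)=\Delta$ if $\chi_i=1$, and $h(i)=-\frac14$ otherwise. Define
$$g_{\alpha,u}(i)=\Delta\big(\langle u,\phi_i\rangle-2\alpha\chi_i\big),\qquad\mathcal F=\{h+g_{\alpha,u}:0\le\alpha\le1,\ \|u\|_2\le\alpha\gamma\}.$$
All functions vanish at $x_0$. Call the draw *regular* if:

- $\|\phi_i\|_2\le2\sqrt k$ for all $i$, and $\|\sum_ih(i)\phi_i\|_2\le\sqrt{kn}$;
- each sign occurs at least $n/3$ times;
- for every $\|u\|_2\le\gamma$, at most a fraction $2T^{-2}$ of the contexts have $\langle u,\phi_i\rangle\ge1$.

The draw is regular with probability $1-o(1)$. For the last property, each halfspace has Gaussian mass at most $T^{-2}$. The Vapnik–Chervonenkis inequality bounds the expected uniform deviation by $O(\sqrt{k\log n/n})=o(T^{-2})$.

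For a regular draw, $|g_{\alpha,u}|\le3\Delta\Lambda=o(1)$, so the class has the required range. It is convex, and affine in $k+1$ bounded parameters with bounded features. The elliptical potential lemma and a volume bound give $D,\log N=O(k\log T)$.

If $n_0>T\Delta$, the warm-up costs at least $n_0/12$ in expectation for every regular draw, which suffices. Assume from now on that $n_0\le T\Delta$.

**The selected fits have $\alpha=1$.** With probability $1-o(1)$, the warm-up contexts are distinct. Condition on this. For model $j$, define
$$W_i=Z^j_{0,i}+\sum_{s\le2n_0:\,X_s=i}(\eta_s+Z_s^j),\qquad G=\sum_iW_i\phi_i.$$
The vector $W$ is independent of $(\chi,\phi)$. Each of the following fails with probability at most $T^{-2}$:
$$\|W\|_2\ge\frac{\sqrt{n_0}}5,\qquad\|G\|_2\ge\frac{\sqrt k}2\|W\|_2,\qquad\sum_iW_i\chi_i\le2\sqrt{\log T}\,\|W\|_2.$$
For the first, given the perturbations, $n_0$ coordinates of $W$ are independent Gaussians of variance 1. Bounding their density shows that the failure probability is at most $(e/25)^{n_0/2}\le e^{-n_0}$. The other two are the chi-square lower tail bound and Hoeffding's inequality. Since the indices $J_t$ are independent of these variables, all three hold for every selected model with probability at least $1-3/T$.

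As long as only $x_0$ is pulled after the warm-up, such a model maximizes
$$2\langle W,g\rangle-\sum_{s\le2n_0}g(X_s)^2-\lambda\sum_i\big(h(i)+g(i)\big)^2$$
over $g=g_{\alpha,u}$. If $\alpha<1$, the direction $g^*=g_{1,\gamma G/\|G\|_2}$ is feasible. For a regular draw, the first two terms have derivative in this direction at least
$$2\Delta\|W\|_2\big(\Lambda/2-4\sqrt{\log T}\big)-18n_0\Delta^2\Lambda^2\ \ge\ \Delta\Lambda\sqrt{n_0}\Big(\frac1{10}-18\sqrt{n_0}\,\Delta\Lambda\Big).$$
This is positive for small $c_0$, because $\sqrt{n_0}\,\Delta\Lambda\le17c_0^{3/2}$. The ridge term has nonnegative derivative, because
$$\sum_i\big(h(i)+g(i)\big)g^*(i)\le-\frac{\Delta n}6+\Delta\Lambda\sqrt n+9n\Delta^2\Lambda^2<0.$$
Every maximizer therefore has $\alpha=1$.

**Regret.** A fit with $\alpha=1$ is negative at $i$ unless $\langle u,\phi_i\rangle\ge1$. It is chosen before $i_t$ is drawn, so it pulls $i_t$ with probability at most $2T^{-2}$.

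With probability $1-o(1)$, then, the draw is regular, only $x_0$ is pulled after the warm-up, and at least $T/8$ of those rounds have $\chi_{i_t}=1$. The regret on this event is at least $T\Delta/8$. By averaging, some regular draw has $\mathbb ER(T)\ge T\Delta/16$. ∎

### D.2 Proof of Theorem 6

We may assume $T\ge20$. Put $g_t=f_t-h$, $\delta_t=g_t(X_t)$, $\bar r_t=r_{t-1}(g_t)$ and
$$V_t=2z\big(f_t(X_t)-h^*\big)-\mathcal L_{t-1}(f_t)+\mathcal L_{t-1}(h).$$

The pair $(f_t,X_t)$ is a candidate in round $t+1$, so $V_{t+1}\ge V_t-\delta_t^2+2\eta_t\delta_t$. Whenever $x'_t=X^*$, the pair $(h,X^*)$ is a candidate, so $V_t\ge0$. This happens once in every $K$ rounds. Since $|\delta_t|\le1$,
$$-\sum_{t\ge K}\mathbb EV_t\le K\sum_t\mathbb E\delta_t^2\le K^2+K\sum_{t\ge K}\mathbb E|\delta_t|.$$

Expanding the losses gives
$$2z\big(h^*-h(X_t)\big)=2z\delta_t-\bar r_t^2+1+2\sum_{s<t}\eta_sg_t(X_s)-V_t.$$
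On the event of Lemma A.1, the noise term is at most $\bar r_t^2/2+32\beta$. Outside that event, its expected contribution is at most $2T\sqrt{\mathbb P(\mathcal E^c)}\le2$. By (1),
$$(2z+K)|\delta_t|\le\tfrac12(2z+K)^2\ell_t+\tfrac12\bar r_t^2.$$
Summing over $t\ge K$ yields
$$2z\big(\mathbb ER(T)-K\big)\le\tfrac12(2z+K)^2D+33\beta T+K^2.$$
Substituting $z=K+\sqrt{\beta T/D}$ proves the theorem. ∎
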